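\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Adv}{\mathrm{Adv}}

\title{Protecting Anonymous Voting Rules with Local Differential Privacy:\\ A Sharp Threshold for the Rate of Voter Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker reads an $\epsilon$-locally differentially private (LDP) poll and then deletes voters. Tao, Chen, Xu and Shi showed that the noise makes this attack more expensive under plurality. Can it protect an arbitrary anonymous rule, at every profile and with any number of candidates? We answer this in the limit of many voters. The election authority knows the polling mechanism and may randomize the outcome, within an expected $\alpha\le 1/20$ fraction of changed ballots. Suppose that voters of every type are deleted with probability at most $\delta$. If $\delta<1-\tanh^2(\epsilon/2)$, one random reweighting of the ballots protects all rules: sufficiently unlikely sets of outcomes stay unlikely under every attack, with bounds that depend only on $\epsilon,\delta,\alpha$. If $\delta\ge 1-\tanh^2(\epsilon/2)$, no defense based on the vote shares gives such a guarantee, already for party-list elections with many parties. Below the threshold we determine the optimal worst-case advantage of the attacker up to absolute constants. When only the total number of deletions is bounded, we locate the threshold within a factor of four and extend the protection to finitely many independent voters.
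\end{abstract}

\section{Introduction}

This paper studies electoral control by an attacker who sees the voters only through a locally differentially private poll. We want to know when the noise in the poll is enough to defend the election, whatever the voting rule.

The model is due to Tao et al.~\cite{tao}, who proposed LDP as a way to protect vulnerable rules and measured the resulting increase in the manipulation cost. Their analysis concerns plurality, and its guarantee depends on the margin. With two candidates, margin $\phi$ and randomized response, the attacker must delete almost everyone if $\epsilon\le\ln\frac{1+\phi}{1-\phi}$. This security threshold vanishes as the election becomes close. Other rules are not covered, including committee elections, rank aggregation and apportionment, where there are exponentially many possible outcomes. We ask for a security threshold that depends on neither the rule, the profile nor the number of outcomes. Our setting is as follows.

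\begin{itemize}
\item {\it Election setting:} Ballots and candidates come from arbitrary finite sets. A candidate may stand for a committee or an allocation of seats. A voting rule is any measurable function of the vote shares. Except in Section~\ref{sec:finite}, we work in the limit of many voters.
\item {\it LDP mechanism:} Each voter answers one poll through a fixed $\epsilon$-LDP mechanism, and later casts her true ballot. The authority knows the mechanism. It does not use the answers.
\item {\it Attack model:} The attacker knows the vote shares and deletes voters according to their answers. The \emph{cost} of an attack is the deleted fraction of all voters. Its \emph{rate} is the largest deleted fraction among voters with the same true ballot.
\end{itemize}

\noindent\textbf{Measuring protection.} A deterministic rule can be tipped near a tie, so we let the authority randomize. A randomized rule is an \emph{$\alpha$-approximation} of a rule $f$ if its winner could be made the winner of $f$ by changing, in expectation, at most an $\alpha$ fraction of the ballots. The attacker picks any set of candidates and tries to raise the probability that the winner lies in it. The increase is the attacker's \emph{advantage}.

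\smallskip
\noindent\textbf{Our contributions.} Put
\begin{equation}\label{eq:param}
\theta=\tanh\frac{\epsilon}{2},\qquad \Gamma=\sinh\frac{\epsilon}{2},\qquad \rho=\Gamma\sqrt{\frac{\delta}{1-\delta}}.
\end{equation}
Our main result, Theorem~\ref{thm:main}, is that for attacks of rate $\delta$ and every $\alpha\le 1/20$, the security threshold is exactly
\[
\delta=1-\theta^2,\qquad\text{that is,}\qquad\rho=1 .
\]
For $\epsilon=1$ this is a rate of about $79\%$.

Below the threshold, the authority multiplies the ballots by correlated log-normal weights and runs the original rule. No attack can then raise a probability $p$ above
\[
\Phi\Big(\Phi^{-1}(p)+\frac1{2\alpha}\ln\frac1{1-\rho}\Big),
\]
where $\Phi$ is the standard normal distribution function. This holds at every profile, including exact ties, and the numbers of candidates and ballot types do not appear. The resulting advantage is $O(\min\{1,\alpha^{-1}\ln\frac1{1-\rho}\})$. We prove that this is optimal up to an absolute constant, in the worst case over rules and mechanisms.

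At and above the threshold, we construct an $\epsilon$-LDP poll and a party-list election, with very many parties, for which every $\alpha$-approximation fails. At some profile the attacker can choose among as many disjoint sets of outcomes as we prescribe. Together these sets have arbitrarily small probability, yet each can be forced with probability nearly $1-5\alpha$. Letting $\epsilon$ grow shows that without LDP the threshold is zero.

The threshold is a radius of convergence. An attack multiplies the share of ballot $x$ by a factor $1+\langle u_x,v\rangle$ with $\|u_x\|\le1$ and $\|v\|\le\rho$. To hide it, the authority must hide every term of the power series of $\ln(1+\langle u_x,v\rangle)$. In high dimension the terms point in nearly orthogonal directions, and hiding the $k$-th one takes noise in proportion to $\rho^k/k$. This remains true when the attack changes each share by a vanishing relative amount.

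Section~\ref{sec:cost} treats attacks of bounded cost. There the threshold lies between $e^{-\epsilon}$ and $4e^{-\epsilon}$, and equals $1-(1+O(\epsilon))\epsilon^2/4$ for small $\epsilon$. We do not determine it exactly. If the attacker must elect a single designated candidate, then at any fixed cost below one, a suitable approximation leaves only boundedly many candidates within reach. Finally, we extend the protection to $n$ independent voters, with an error that does not depend on the numbers of candidates and ballot types.

\smallskip
\noindent\textbf{Related works.} Electoral control goes back to Bartholdi et al.~\cite{btt}, and the closest work to ours is~\cite{tao}. Cheu et al.~\cite{csu} study attacks on the LDP poll itself.

Our notion of approximation is an averaged form of that of Birrell and Pass~\cite{bp}. The standard general defense is the exponential mechanism~\cite{mt}. With $m$ candidates it gives an $\alpha$-approximation whose log-probabilities move by $O(\delta\ln m/\alpha)$, so its guarantee disappears as $m$ grows. Hillebrand et al.~\cite{hmsv} show that a factor $\ln m$ in the margin is necessary for centrally private versions of the common rules. Stable randomized rules have also been designed for committee voting~\cite{kss} and metric voting~\cite{sfky}. These stability guarantees make no use of an attacker's ignorance, which is what removes the dependence on $m$ here.

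Several of our tools are known. Hiding a shift by a Gaussian process is due to Hall et al.~\cite{hrw}, and our guarantee has the form of Gaussian differential privacy~\cite{drs}. Linearizing a power series by tensor powers is Krivine's device~\cite{kri}. The lower bound uses a correlation test in the style of tracing attacks~\cite{dssuv}, and a poll modeled on the subset mechanism of Ye and Barg~\cite{yb}. It was suggested by the Wiener--Pitt phenomenon in harmonic analysis (see~\cite{nik}). The number $\theta^2$ is also the worst-case contraction coefficient of $\epsilon$-LDP mechanisms for the $\chi^2$-divergence~\cite{az}, though we do not use this.

\section{Preliminary}

The ballot of a voter is her \emph{true type} $x\in[d]$. A mechanism $\mathcal R$ has a finite set of \emph{reported types} $y$ and a design matrix $p_{yx}=\Pr[\mathcal R(x)=y]$.

\begin{definition}
For $\epsilon>0$, the mechanism $\mathcal R$ is $\epsilon$-LDP if $p_{yx}\le e^\epsilon p_{yx'}$ for all $x,x',y$.
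\end{definition}

We discard reports that never occur, so all $p_{yx}$ are positive.

\smallskip
\noindent\textbf{Profiles:} A profile is a probability vector $\lambda$ on $[d]$. Its reports have distribution $\tau_y=\sum_xp_{yx}\lambda_x$. We write $\lambda(h)=\sum_x\lambda_xh(x)$. For $h\ge0$ with $\lambda(h)>0$, the reweighted profile $\lambda\star h$ has entries $\lambda_xh(x)/\lambda(h)$. Total variation distance is denoted by $\TV$. For nonzero nonnegative vectors $a,b$, the triangle inequality gives
\begin{equation}\label{eq:normalize}
\TV\big(a/\|a\|_1,\ b/\|b\|_1\big)\le\|a-b\|_1/\|a\|_1 .
\end{equation}

\noindent\textbf{Gaussian Tools:} Let $\Psi_\mu(p)=\Phi(\Phi^{-1}(p)+\mu)$, with $\Psi_\mu(0)=0$ and $\Psi_\mu(p)=1$ for $p\ge1$. For $\mu\ge0$ we have $\Psi_\mu(p)\le p+\mu/\sqrt{2\pi}$, and $\Psi_\mu(p)\to0$ as $p\to0$. The first fact is the Neyman--Pearson lemma for a Gaussian shift.

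\begin{fact}\label{fact:shift}
Let $G$ be a finite or infinite sequence of independent standard normal variables, and let $b\in\ell_2$. Every measurable $\varphi$ with values in $[0,1]$ satisfies $\E\varphi(G+b)\le\Psi_{\|b\|}(\E\varphi(G))$. The laws of $G$ and $G+b$ are at total variation distance $2\Phi(\|b\|/2)-1\le\|b\|$.
\end{fact}

\begin{fact}[Peccati and Tudor~\cite{pt}]\label{fact:pt}
Consider a sequence of random vectors of fixed length, whose coordinates are homogeneous multilinear polynomials of fixed positive degrees in independent standard normal variables. If the covariance matrices converge, and each coordinate converges in law to the centered normal with the limiting variance, then the vectors converge in law to the centered Gaussian vector with the limiting covariance.
\end{fact}

The \emph{influence} of a variable in a multilinear polynomial is the sum of the squared coefficients of the monomials that contain it.

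\begin{fact}[Mossel, O'Donnell and Oleszkiewicz~\cite{moo}]\label{fact:moo}
Consider a sequence of multilinear polynomials of bounded degree and variance, whose largest influence tends to zero. If they converge in law on independent standard normal inputs, they have the same limit on independent copies of any fixed bounded variable of mean zero and variance one.
\end{fact}

\section{Formal Definition of Protection}

A \emph{voting rule} is a measurable map $f$ from profiles onto a finite set of candidates. A randomized rule $F$ assigns a random candidate to each profile. Let
\[
\dist_f(\lambda,c)=\inf\{\TV(\lambda,\lambda'):f(\lambda')=c\}
\]
be the fraction of ballots that must change for $c$ to win.

\begin{definition}
$F$ is an $\alpha$-approximation of $f$ if $\E\,\dist_f(\lambda,F(\lambda))\le\alpha$ for every $\lambda$.
\end{definition}

In particular, if $f$ has a winner whose margin of victory is a fraction $\phi$ of the ballots, then $F$ elects that winner with probability at least $1-\alpha/\phi$.

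An \emph{attack} is a nonzero vector $r$ with entries in $[0,1]$. It keeps a fraction $r_y$ of the voters who report $y$. These are the variables of the linear program of~\cite{tao}, up to an affine change. A voter of true type $x$ survives with probability
\[
h_r(x)=\sum_yp_{yx}r_y,
\]
and the rule receives the profile $\lambda^r=\lambda\star h_r$.

\begin{definition}
The rate of $r$ is $\max_x(1-h_r(x))$. Its cost at $\lambda$ is $1-\lambda(h_r)$.
\end{definition}

The rate is the largest cost over all profiles. Under $\epsilon$-LDP it is at most $e^\epsilon$ times the cost at any profile.

\begin{definition}
The optimal advantage is
\[
\Adv(\epsilon,\delta,\alpha)=\sup_{\mathcal R,f}\ \inf_F\ \sup_{\lambda,r,A}\big(\Pr[F(\lambda^r)\in A]-\Pr[F(\lambda)\in A]\big).
\]
Here $\mathcal R$ is $\epsilon$-LDP, $F$ is an $\alpha$-approximation of $f$, the attack $r$ has rate at most $\delta$, and $A$ is a set of candidates. The numbers of types and candidates are unrestricted.
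\end{definition}

\begin{definition}\label{def:def}
The rate $\delta$ is defensible for $(\epsilon,\alpha)$ if for every $\xi>0$ there is a $p>0$ with the following property. For every $\epsilon$-LDP mechanism, every rule has an $\alpha$-approximation $F$ such that $\Pr[F(\lambda)\in A]\le p$ implies $\Pr[F(\lambda^r)\in A]\le\xi$, for all $\lambda$, all $A$ and all $r$ of rate at most $\delta$.
\end{definition}

\section{Computing the Security Threshold}

Define $\Lambda(t)=\sum_{k\ge1}t^k/k$. This equals $\ln\frac1{1-t}$ for $0\le t<1$ and is infinite for $t\ge1$. With the notation~\eqref{eq:param}, $\rho<1$ holds exactly when $\delta<1/(1+\Gamma^2)=1-\theta^2$.

\begin{theorem}\label{thm:main}
Let $\epsilon>0$, $0<\delta<1$ and $0<\alpha\le1/20$.
\begin{enumerate}
\item[(a)] Suppose $\delta<1-\theta^2$. For every $\epsilon$-LDP mechanism there are random weights $w:[d]\to(0,\infty)$ such that, for every rule $f$, the rule $F(\lambda)=f(\lambda\star w)$ is an $\alpha$-approximation of $f$ and
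\[
\Pr[F(\lambda^r)\in A]\le\Psi_{\Lambda(\rho)/(2\alpha)}\big(\Pr[F(\lambda)\in A]\big)
\]
for all profiles $\lambda$, sets $A$ and attacks $r$ of rate at most $\delta$.
\item[(b)] Suppose $\delta<1-\theta^2$. Then
\[
\frac1{2000}\min\Big\{1,\frac{\Lambda(\rho)}\alpha\Big\}\le\Adv(\epsilon,\delta,\alpha)\le\min\Big\{1,\frac{\Lambda(\rho)}{5\alpha}\Big\}.
\]
\item[(c)] Suppose $\delta\ge1-\theta^2$. For every $N\ge1$ and $\eta>0$ there are an $\epsilon$-LDP mechanism and a party-list rule $f$ with the following property. For every $\alpha$-approximation $F$ of $f$, there are a profile $\lambda$, attacks $r^1,\dots,r^N$ of rate at most $\delta$, and disjoint sets $A_1,\dots,A_N$ such that
\[
\Pr[F(\lambda)\in A_1\cup\dots\cup A_N]\le\eta,\qquad \Pr[F(\lambda^{r^i})\in A_i]\ge1-5\alpha-\eta\quad\text{for all }i.
\]
\end{enumerate}
In particular, $\delta$ is defensible if and only if $\delta<1-\theta^2$.
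\end{theorem}

An attacker who sees the true types can simulate any mechanism. Since $1-\theta^2\to0$ as $\epsilon\to\infty$, part (c) shows that no positive rate is defensible against such an attacker.

The proof is organized as follows.
\begin{itemize}
\item Section~\ref{sec:factor} writes every attack as an inner product, and Section~\ref{sec:hide} hides all such inner products at once. This gives (a) and the upper bound in (b).
\item Section~\ref{sec:hard} builds a random profile whose law is almost unchanged by a random attack, although the attack leaves a mark on its parameters.
\item Section~\ref{sec:recover} shows that the parameters can be estimated from any roughly proportional outcome. Section~\ref{sec:steer} detects the mark in this estimate, which gives the rest of the theorem.
\end{itemize}

\subsection{Factorizing an Attack}\label{sec:factor}

For a positive distribution $\nu$ on reports, let $\chi^2_x(\nu)=\sum_y\nu_y(p_{yx}/\nu_y-1)^2$.

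\begin{lemma}\label{lem:center}
Let the mechanism be $\epsilon$-LDP. Every profile $\lambda$, with report distribution $\tau$, satisfies $\sum_x\lambda_x\chi_x^2(\tau)\le\Gamma^2$. Moreover, some profile has a report distribution $\nu$ with $\chi^2_x(\nu)\le\Gamma^2$ for every $x$.
\end{lemma}

\begin{proof}
Fix $y$ and draw $x$ from $\lambda$. The variable $X=p_{yx}/\tau_y$ has mean one and lies in an interval $[a,b]$ with $0<b\le e^\epsilon a$. From $\E(b-X)(X-a)\ge0$ and the inequality of arithmetic and geometric means,
\[
\E X^2\le a+b-ab\le\frac{(a+b)^2}{4ab}\le\cosh^2\frac\epsilon2=1+\Gamma^2 .
\]
So $X$ has variance at most $\Gamma^2$. Averaging over $y$ with weights $\tau_y$ proves the first statement.

Let $\mathcal K_x$ be the closed set of profiles whose report distribution $\tau$ satisfies $\chi_x^2(\tau)\le\Gamma^2$. By the first statement, each profile lies in $\mathcal K_x$ for some $x$ in its support. The Knaster--Kuratowski--Mazurkiewicz lemma gives a profile that lies in every $\mathcal K_x$.
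\end{proof}

For any positive distribution $\nu$ and any attack $r$, put $s=\sum_y\nu_yr_y$. Expanding the product, and using $r_y^2\le r_y$, we obtain
\begin{equation}\label{eq:factor}
\frac{h_r(x)}s=1+\sum_y\nu_y\Big(\frac{p_{yx}}{\nu_y}-1\Big)\Big(\frac{r_y}s-1\Big),\qquad
\sum_y\nu_y\Big(\frac{r_y}s-1\Big)^2\le\frac{1-s}s .
\end{equation}

\begin{lemma}\label{lem:factor}
For every $\epsilon$-LDP mechanism there are Euclidean vectors $u_x$ with $\|u_x\|\le1$ such that, for every attack $r$ of rate at most $\delta$, the function $h_r$ is a positive multiple of $x\mapsto1+\langle u_x,v\rangle$ for some $v$ with $\|v\|\le\rho$.
\end{lemma}

\begin{proof}
Take $\nu$ from Lemma~\ref{lem:center}. In $L^2(\nu)$, let $u_x(y)=(p_{yx}/\nu_y-1)/\Gamma$ and $v(y)=\Gamma(r_y/s-1)$. Since $\nu$ is the report distribution of a profile, $s$ is an average of the numbers $h_r(x)$. Hence $s\ge1-\delta$, and~\eqref{eq:factor} gives the claim.
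\end{proof}

\subsection{Hiding an Attack by Random Weights}\label{sec:hide}

\begin{lemma}\label{lem:hide}
Let $u_1,\dots,u_d$ be Euclidean vectors of norm at most one, let $0<t<1$, and let $\alpha>0$. There is a centered Gaussian vector $\Xi\in\mathbb R^d$, with all variances at most $4\alpha^2$, such that $w=e^\Xi$ satisfies the following for every profile $\lambda$.
\begin{enumerate}
\item[(i)] $\E\,\TV(\lambda,\lambda\star w)\le\alpha$.
\item[(ii)] If $h(x)=1+\langle u_x,v\rangle$ with $\|v\|\le t$, then every measurable $\varphi$ with values in $[0,1]$ satisfies
\[
\E\,\varphi\big((\lambda\star h)\star w\big)\le\Psi_{\Lambda(t)/(2\alpha)}\big(\E\,\varphi(\lambda\star w)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda(t)$. For $k\ge1$, let $G_k$ be independent standard Gaussian vectors in the $k$-th tensor powers of the space. Define
\[
\Xi_x=\frac{2\alpha}{\sqrt\Lambda}\sum_{k\ge1}\sqrt{\frac{t^k}k}\ \langle G_k,u_x^{\otimes k}\rangle .
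\]
The series converges almost surely, and its variance is at most $4\alpha^2$.

The relative entropy of $\lambda$ with respect to $\lambda\star w$ is $\ln\lambda(e^\Xi)-\lambda(\Xi)$. By Jensen's inequality its expectation is at most $2\alpha^2$. Pinsker's inequality now gives (i).

For (ii), expand
\[
\ln h(x)=\sum_{k\ge1}\frac{(-1)^{k-1}}k\langle v^{\otimes k},u_x^{\otimes k}\rangle .
\]
Thus $\Xi+\ln h$ is obtained from $\Xi$ by shifting each $G_k$ by
\[
b_k=\frac{\sqrt\Lambda}{2\alpha}\cdot\frac{(-1)^{k-1}v^{\otimes k}}{\sqrt{kt^k}},\qquad\text{where}\qquad\sum_k\|b_k\|^2\le\frac\Lambda{4\alpha^2}\sum_k\frac{t^k}k=\Big(\frac\Lambda{2\alpha}\Big)^2 .
\]
Since $(\lambda\star h)\star w=\lambda\star e^{\Xi+\ln h}$, Fact~\ref{fact:shift} applies.
\end{proof}

Apply Lemma~\ref{lem:hide} with $t=\rho$ to the vectors of Lemma~\ref{lem:factor}, and let $\varphi$ be the indicator that $f$ elects a member of $A$. As $\dist_f(\lambda,f(\lambda\star w))\le\TV(\lambda,\lambda\star w)$, this proves Theorem~\ref{thm:main}(a). The upper bound in (b) follows because $2\sqrt{2\pi}>5$.

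\subsection{A Hard Voting System}\label{sec:hard}

Fix $s\in(1-\delta,1)$ and an integer $j\ge1$, and put
\[
\rho_0=\Gamma\sqrt{\frac{1-s}s},\qquad M=\sum_{k=1}^j\frac{\rho_0^k}k .
\]
By taking $s$ close to $1-\delta$ and $j$ large, we can make $M$ exceed any number smaller than $\Lambda(\rho)$. Next fix a large $L$. Finally let an integer $D$ tend to infinity. Until the end of Section~\ref{sec:steer}, all limits refer to $D$.

\smallskip
\noindent\textbf{The mechanism.} Let $\psi\in\mathbb R^D$ have independent coordinates, equal to $e^{\epsilon/2}$ with probability $1/(1+e^\epsilon)$ and to $-e^{-\epsilon/2}$ otherwise. They have mean zero and variance one. The two values of $1+\Gamma\psi_y$ are $(1+e^{\pm\epsilon})/2$, whose ratio is $e^\epsilon$.

Let $d=\lceil D^{j+1/2}\rceil$. Fix possible values $\psi^1,\dots,\psi^d$ of $\psi$ with two properties:
\begin{enumerate}
\item[(S1)] $|\frac1D\sum_y\psi^x_y|\le D^{-1/2}\ln D$ for every $x$.
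\item[(S2)] Uniformly over multilinear polynomials $g$ of degree at most $j$, the distribution functions of $g(\psi)$ and of $g(\psi^x)$, for uniform $x\in[d]$, differ by $o(1)$.
\end{enumerate}
Independent samples have both properties with probability tending to one. For (S1) use Hoeffding's inequality. For (S2) use the Vapnik--Chervonenkis theorem~\cite{vc}: the sets $\{g\le t\}$ have VC dimension at most $D^j+1=o(d/\ln d)$.

The reports are $0,1,\dots,D$. With $\kappa=D^{-1/4}$, set
\[
p_{yx}=\frac{1-\kappa}D(1+\Gamma\psi_y^x)\quad(y\ge1),\qquad p_{0x}=1-\sum_{y\ge1}p_{yx}.
\]
By (S1), $p_{0x}=(1+o(1))\kappa$ uniformly in $x$. So the mechanism is $\epsilon$-LDP for large $D$.

\smallskip
\noindent\textbf{The rule.} Type $x$ votes for party $x$. The rule $f$ distributes $\lceil d/\alpha\rceil$ seats by the method of largest remainders. A candidate $c$ is thus a vector of seat shares, and $\TV(f(\lambda),\lambda)\le\alpha$. Every $\alpha$-approximation $F$ of $f$ therefore satisfies
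\begin{equation}\label{eq:prop}
\E\,\TV(F(\lambda),\lambda)\le2\alpha\qquad\text{for all }\lambda .
\end{equation}
We use nothing else about $F$, and all estimates below are uniform in $F$.

\smallskip
\noindent\textbf{The profile.} The index $I$ ranges over subsets of $[D]$ with $1\le|I|\le j$. Write $D_k=\binom Dk$ and $z_I=\prod_{y\in I}z_y$. For a vector $G=(G_I)$, define
\[
g_G(z)=\sum_I\frac{G_I\,z_I}{\sqrt{D_{|I|}}},\qquad |G|^2=\sum_I\frac{G_I^2}{D_{|I|}}=\E\,g_G(\psi)^2 .
\]
A \emph{parameter} is a pair $\omega=(G,Z)$ with $Z\in\mathbb R^d$. Its profile $\lambda_\omega$ gives party $x$ a share proportional to $\exp(g_G(\psi^x)+Z_x)$. We draw $\omega$ with independent centered normal coordinates. Each $G_I$ has variance $L^2$, and each $Z_x$ has variance $D^{-1/4}$.

\smallskip
\noindent\textbf{The attack.} Let $r_0=s$, and let $r_1,\dots,r_D$ be independent bits of mean $s$, independent of $\omega$. Put
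\[
\zeta_y=\frac{r_y-s}{\sqrt{s(1-s)}},\qquad\bar\zeta=\frac1D\sum_{y=1}^D\zeta_y,\qquad t_\zeta(z)=\frac1D\sum_{y=1}^D\zeta_yz_y .
\]
Call $\zeta$ \emph{good} if $|\bar\zeta|$ and all $|t_\zeta(\psi^x)|$ are at most $D^{-1/2}\ln D$. By Hoeffding's inequality this has probability $1-o(1)$. The attack $r(\zeta)$ is $r$ if $\zeta$ is good, and deletes nobody otherwise. We detect it with the linear statistic
\[
T_\zeta(H)=\sum_I(-1)^{|I|-1}\frac{H_I\,\zeta_I}{\sqrt{D_{|I|}}}.
\]
The products $\zeta_I$ are orthonormal, so every fixed $H$ satisfies
\begin{equation}\label{eq:cheb}
\Pr\nolimits_\zeta\big[|T_\zeta(H)|\ge u\big]\le|H|^2/u^2\qquad(u>0).
\end{equation}

\begin{lemma}\label{lem:shift}
For large $D$, every attack $r(\zeta)$ has rate at most $\delta$. There is a parameter $(B,R)$, depending on $\zeta$ but not on $\omega$, such that $(\lambda_\omega)^{r(\zeta)}=\lambda_{\omega+(B,R)}$ for all $\omega$, and:
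\begin{enumerate}
\item[(i)] uniformly in $\zeta$, the laws of $\omega$ and $\omega+(B,R)$ are at distance at most $C_0/L+o(1)$, where $C_0$ depends only on $\epsilon,s,j$;
\item[(ii)] $|B|=o(1)$ uniformly in $\zeta$;
\item[(iii)] $T_\zeta(B)\to M$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\zeta$ is not good, take $(B,R)=0$. If it is good, then
\[
h_r(x)=s+(1-\kappa)\sqrt{s(1-s)}\,\big(\bar\zeta+\Gamma t_\zeta(\psi^x)\big)=s_\zeta\big(1+\rho_\zeta\,t_\zeta(\psi^x)\big),
\]
where $s_\zeta=s+o(1)$ and $\rho_\zeta=\rho_0+o(1)$ do not depend on $x$. In particular $h_r(x)=s+o(1)>1-\delta$.

Define $R$ by
\begin{equation}\label{eq:taylor}
\ln h_r(x)=\ln s_\zeta+\sum_{k=1}^j\frac{(-1)^{k-1}\rho_\zeta^k}k\,t_\zeta(\psi^x)^k+R_x .
\end{equation}
Taylor's theorem gives $R_x=O((D^{-1/2}\ln D)^{j+1})$. Hence
\[
\|R\|_2^2=O(D^{-1/2}\ln^{2j+2}D)=o(D^{-1/4}).
\]

Each coordinate of $\psi$ takes two values, so the multilinear monomials are an orthonormal basis for the functions of $\psi$. The coefficient of $\psi_I$ in $t_\zeta(\psi)^k$ is
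\[
D^{-k}\sum_{y_1,\dots,y_k}\zeta_{y_1}\cdots\zeta_{y_k}\ \E[\psi_{y_1}\cdots\psi_{y_k}\psi_I].
\]
A term vanishes unless every element of $I$ occurs among the $y_i$ and every other index that occurs does so at least twice. So the coefficient is $0$ if $|I|>k$, and is $k!\,D^{-k}\zeta_I$ if $|I|=k$. If $|I|=l<k$, there are at most $(k-l)/2$ other indices, and the coefficient is $O(D^{-k+(k-l)/2})=O(D^{-l-1/2})$.

Since $D_k\,k!/D^k\to1$, the sum in~\eqref{eq:taylor} equals a constant plus $g_B(\psi^x)$, where
\[
B_I=\frac1{\sqrt{D_k}}\Big((-1)^{k-1}\frac{\rho_0^k}k\,\zeta_I+o(1)\Big)\qquad(|I|=k),
\]
uniformly in $I$ and in good $\zeta$. Constants disappear when a profile is normalized, so $(\lambda_\omega)^r=\lambda_{\omega+(B,R)}$.

The $\zeta_I$ are bounded. Thus $\|B\|_2\le C_0$ and $|B|^2=O(1/D)$, which gives (ii). By Fact~\ref{fact:shift}, the distance in (i) is at most $\|B\|_2/L+D^{1/8}\|R\|_2$. Finally, for good $\zeta$,
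\[
T_\zeta(B)=\sum_{k=1}^j\frac{\rho_0^k}k\cdot\frac1{D_k}\sum_{|I|=k}\zeta_I^2+o(1).
\]
Each inner average equals $(\frac1D\sum_y\zeta_y^2)^k+O(1/D)$, which tends to one in probability. This gives (iii).
\end{proof}

\subsection{Recovering the Parameters}\label{sec:recover}

When $L$ is large, a small fraction of the parties holds almost all the votes, and~\eqref{eq:prop} says little about the others. The next lemma shows that the large parties determine $G$ anyway, with an error that does not depend on $L$ or $j$.

\begin{lemma}\label{lem:recover}
There are sets $\Omega_D$ of parameters with $\Pr[\omega\in\Omega_D]\to1$ such that, uniformly over all $\omega=(G,Z)$ and $\tilde\omega=(\tilde G,\tilde Z)$ in $\Omega_D$,
\[
\TV(\lambda_\omega,\lambda_{\tilde\omega})=2\Phi\big(|G-\tilde G|/2\big)-1+o(1).
\]
\end{lemma}

\begin{proof}
Let $g_G^{(k)}$ be the part of $g_G$ of degree $k$, let $\gamma$ be a standard Gaussian vector in $\mathbb R^D$, and put $V=jL^2$. Consider the following conditions on a sequence of parameters.
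\begin{enumerate}
\item[(T1)] For each $k\le j$, the law of $g_G^{(k)}(\gamma)$ tends to $\mathcal N(0,L^2)$, and its variance tends to $L^2$.
\item[(T2)] $\max_I|G_I|/\ln D\to0$ and $\max_x|Z_x|\to0$.
\item[(T3)] $\frac1d\sum_x\exp(g_G(\psi^x))\to e^{V/2}$.
\end{enumerate}

\emph{Step 1: a joint limit.} Take any two deterministic sequences that satisfy (T1) and (T2). Pass to a subsequence along which the covariances of the $2j$ variables $g_G^{(k)}(\gamma)$, $g_{\tilde G}^{(k)}(\gamma)$ converge. By Fact~\ref{fact:pt}, the pair $(g_G(\gamma),g_{\tilde G}(\gamma))$ tends in law to a centered Gaussian pair $(X,Y)$ with
\[
\E X^2=\E Y^2=V,\qquad\E(X-Y)^2=\lim|G-\tilde G|^2 .
\]
By (T2), all influences are $O(\ln^2D/D)$. Apply Fact~\ref{fact:moo} and then (S2) to each linear combination of $g_G$ and $g_{\tilde G}$. By the Cram\'er--Wold theorem, $(g_G(\psi^x),g_{\tilde G}(\psi^x))$ with uniform $x$ also tends in law to $(X,Y)$.

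\emph{Step 2: the conditions hold in probability.} Condition (T2) follows from Gaussian tail bounds, and the variance in (T1) from the law of large numbers. For the law in (T1) we use the second moment argument of Diaconis and Freedman~\cite{df}. Let $a(\gamma)=(\gamma_I/\sqrt{D_k})_{|I|=k}$, and let $\gamma'$ be an independent copy of $\gamma$. Then $\|a(\gamma)\|_2^2\to1$ and $\langle a(\gamma),a(\gamma')\rangle\to0$ in probability, since both have variance $O(1/D)$. For real $u$, put $b=u^2L^2/2$. Then
\[
\E_G\Big|\E_\gamma e^{iug_G^{(k)}(\gamma)}-e^{-b}\Big|^2=\E e^{-b\|a(\gamma)-a(\gamma')\|_2^2}-2e^{-b}\,\E e^{-b\|a(\gamma)\|_2^2}+e^{-2b}\longrightarrow0 .
\]
So the laws converge weakly in probability.

Step~1 with $\tilde G=G$ now shows that the empirical law of $g_G(\psi^x)$ tends to $\mathcal N(0,V)$ in probability. For each $x$, the variable $g_G(\psi^x)$ is centered normal with variance at most $Ve^{\epsilon j}$. Hence $\E_G\frac1d\sum_x\exp(2g_G(\psi^x))$ is bounded. Truncating the summands in (T3) at a level $u$ therefore changes their average by $O(1/u)$ in expectation, and (T3) follows.

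Let $\Omega_D$ consist of the parameters that satisfy (T1)--(T3) within a tolerance tending to zero slowly enough, with laws compared in the L\'evy metric. Then $\Pr[\omega\in\Omega_D]\to1$.

\emph{Step 3: the distance.} Take any sequences $\omega,\tilde\omega\in\Omega_D$, and a subsequence as in Step~1. By (T2) and (T3), the share of $x$ in $\lambda_\omega$ is $(1+o(1))\exp(g_G(\psi^x)-V/2)/d$, uniformly in $x$, and likewise for $\tilde\omega$. Nonnegative variables that converge in law, and whose means converge to the mean of the limit, are uniformly integrable. So (T3) gives
\[
\TV(\lambda_\omega,\lambda_{\tilde\omega})\to\tfrac12\E\big|e^{X-V/2}-e^{Y-V/2}\big| .
\]
Write $X$ and $Y$ as inner products of a standard Gaussian vector with two vectors of squared norm $V$. The two exponentials are the densities of the shifts by these vectors, which are at distance $\lim|G-\tilde G|$. By Fact~\ref{fact:shift}, the limit equals $2\Phi(\lim|G-\tilde G|/2)-1$. Every sequence of pairs has such a subsequence, so the estimate is uniform.
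\end{proof}

\subsection{Steering the Outcome}\label{sec:steer}

We can now finish the proof of Theorem~\ref{thm:main}. Fix $a\in(0,2/5]$. For each seat allocation $c$, choose $(\tilde G,\tilde Z)\in\Omega_D$ whose profile is within distance $a$ of $c$, and set $\hat G(c)=\tilde G$. If there is no such parameter, set $\hat G(c)=0$. By convexity, $2\Phi^{-1}(\frac12+a)\le5a\,\Phi^{-1}(0.9)<6.5a$. So the triangle inequality and Lemma~\ref{lem:recover} give, for large $D$,
\begin{equation}\label{eq:decode}
\omega\in\Omega_D\ \text{ and }\ \TV(c,\lambda_\omega)\le a\quad\Longrightarrow\quad|\hat G(c)-G|\le7a .
\end{equation}

Let $\omega'=\omega+(B,R)$. Let $c$ and $c'$ be the outcomes of $F$ at $\lambda_\omega$ and at $\lambda_{\omega'}$. Note that $\zeta$ is independent of $(\omega,c)$. By Lemma~\ref{lem:shift}(i),
\begin{equation}\label{eq:couple}
\text{the laws of $(\zeta,\omega,c)$ and $(\zeta,\omega',c')$ are at distance at most }C_0/L+o(1).
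\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(b)]
Take $a=8\alpha$ and $M\ge\Lambda(\rho)/2$. Let $U=T_\zeta(\hat G(c)-G)$. By~\eqref{eq:prop} and Markov's inequality, the hypothesis of~\eqref{eq:decode} holds with probability at least $3/4-o(1)$. Applying~\eqref{eq:cheb} conditionally on $(\omega,c)$ gives
\[
\Pr[|U|<14a]\ge1/2-o(1).
\]
The interval $(-14a,14a)$ is covered by at most $897\max\{1,\alpha/\Lambda(\rho)\}$ half-open intervals of length $M/2$. So for some $u$,
\[
\Pr[u-M/2<U\le u]\ge\frac{1-o(1)}{1794}\min\{1,\Lambda(\rho)/\alpha\}.
\]

Let $A$ be the set of allocations $b$ with $T_\zeta(\hat G(b)-G)>u$. It depends only on $\zeta$ and $\omega$. We have $c\in A$ exactly when $U>u$. Also, $c'\in A$ exactly when $U'+T_\zeta(B)>u$, where $U'=T_\zeta(\hat G(c')-(G+B))$. The variable $U'$ is the same function of $(\zeta,\omega',c')$ as $U$ is of $(\zeta,\omega,c)$. By~\eqref{eq:couple} and Lemma~\ref{lem:shift}(iii),
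\[
\Pr[c'\in A]-\Pr[c\in A]\ge\Pr[u-M/2<U\le u]-C_0/L-o(1).
\]
For large $L$ and then large $D$, this exceeds $\frac1{2000}\min\{1,\Lambda(\rho)/\alpha\}$. Some fixed $(\zeta,\omega)$ attains at least the average, and supplies the profile, the attack and the set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Now $\Lambda(\rho)=\infty$, so $M$ can be arbitrarily large. Take $a=2/5$. Draw independent copies $\zeta^1,\dots,\zeta^N$ of $\zeta$, with shifts $(B^i,R^i)$. Put $\omega^0=\omega$ and $\omega^i=\omega+(B^i,R^i)$. Let $c^i$ be the outcome of $F$ at $\lambda_{\omega^i}$. Define
\[
A_i'=\big\{b:\ |\hat G(b)-G|\le3\ \text{ and }\ T_{\zeta^i}(\hat G(b)-G)>M/2\big\}.
\]
For each $i\in[N]$ we bound two kinds of bad events.

The first kind is $c^l\in A'_i$, for $l\in\{0,\dots,N\}\setminus\{i\}$. Here $\zeta^i$ is independent of $(\omega,c^l)$. By~\eqref{eq:cheb}, the probability is at most $36/M^2$.

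The second kind is that $\TV(c^i,\lambda_{\omega^i})\le a$ but $c^i\notin A_i'$. By~\eqref{eq:couple}, \eqref{eq:decode} and~\eqref{eq:cheb}, outside an event of probability $144/M^2+C_0/L+o(1)$, the inequality $\TV(c^i,\lambda_{\omega^i})\le a$ implies
\[
|\hat G(c^i)-G-B^i|\le2.8\qquad\text{and}\qquad|T_{\zeta^i}(\hat G(c^i)-G-B^i)|\le M/4 .
\]
By Lemma~\ref{lem:shift}, $|B^i|\le0.2$ and $T_{\zeta^i}(B^i)>3M/4$ with probability $1-o(1)$. These four inequalities put $c^i$ in $A_i'$. So this bad event has probability at most $144/M^2+C_0/L+o(1)$.

Choose $M$, then $L$, then $D$ so large that the probabilities of the $N(N+1)$ bad events sum to at most $\eta$. Fix $\omega,\zeta^1,\dots,\zeta^N$ for which their conditional probabilities also sum to at most $\eta$. Set
\[
\lambda=\lambda_\omega,\qquad r^i=r(\zeta^i),\qquad A_i=A_i'\setminus\bigcup_{l\ne i}A_l' .
\]
These sets are disjoint, and $c^0$ lies in their union with probability at most $\eta$. By~\eqref{eq:prop}, $\TV(c^i,\lambda_{\omega^i})\le2/5$ with probability at least $1-5\alpha$. Hence $\Pr[c^i\in A_i]\ge1-5\alpha-\eta$.
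\end{proof}

\section{Protection under Bounded Manipulation Cost}\label{sec:cost}

Tao et al.\ charge the attacker for the total number of deletions. In this section $\delta\in(0,1)$ bounds that cost, and $\rho$ is still given by~\eqref{eq:param}.

\subsection{Sets of Candidates}

\begin{theorem}\label{thm:cost}
Let $0<\alpha\le1/20$ and $\rho'=\min\{e^\epsilon\rho,\sqrt{e^\epsilon\delta}\}$. If $\rho'<1$, the conclusion of Theorem~\ref{thm:main}(a) holds for all attacks of cost at most $\delta$, with $\Lambda(\rho')$ in place of $\Lambda(\rho)$. Theorem~\ref{thm:main}(c) and the lower bound in Theorem~\ref{thm:main}(b) hold for cost without change.
\end{theorem}

\begin{proof}
The cost is at most the rate, which gives the last sentence. For the first, we give two factorizations and apply Lemma~\ref{lem:hide} to the better one.

In the proof of Lemma~\ref{lem:factor}, $\nu$ and $\tau$ are both mixtures of columns of the design matrix. So they agree within a factor $e^\epsilon$. An attack of cost at most $\delta$ therefore has $1-s\le e^\epsilon\delta$ and $s\ge e^{-\epsilon}(1-\delta)$. By~\eqref{eq:factor}, $\|v\|\le e^\epsilon\rho$.

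Alternatively, let $a_y=\min_xp_{yx}$. In $L^2(a)$, put $u_x(y)=e^{-\epsilon/2}p_{yx}/a_y$ and $v(y)=e^{\epsilon/2}(r_y-1)$. Then $h_r(x)=1+\langle u_x,v\rangle$ and $\|u_x\|\le1$. Since $a_y\le\tau_y$, we have $\|v\|^2\le e^\epsilon\sum_y\tau_y(1-r_y)\le e^\epsilon\delta$.
\end{proof}

Let $\delta^*$ be the threshold obtained by using cost in Definition~\ref{def:def}. Theorem~\ref{thm:cost} gives
\[
\max\Big\{e^{-\epsilon},\frac1{1+e^{2\epsilon}\Gamma^2}\Big\}\le\delta^*\le\frac1{1+\Gamma^2}\le4e^{-\epsilon}.
\]
Hence $1-\delta^*=(1+O(\epsilon))\epsilon^2/4$ as $\epsilon\to0$. For $\epsilon,\delta\le1/2$ we have $\rho'<1/2$, and the optimal advantage is $\Theta(\min\{1,\epsilon\sqrt\delta/\alpha\})$ for both cost and rate.

\subsection{One Designated Candidate}

The target sets in Theorem~\ref{thm:main}(c) may be large. If the attacker must elect one named candidate, a weaker guarantee survives at every cost below one.

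\begin{theorem}\label{thm:single}
For every $\alpha>0$, every rule $f$ has an $\alpha$-approximation $F$ with the following property. For every $\epsilon$-LDP mechanism, profile $\lambda$, and $\delta,\xi\in(0,1)$, at most
\[
\frac2\xi\exp\Big(\frac{C\rho^2}{\alpha^2\xi^2}\Big)
\]
candidates can be made to win with probability at least $\xi$ by attacks of cost at most $\delta$. Here $C$ is an absolute constant.
\end{theorem}

\begin{proof}
We use the sparsemax map~\cite{ma}. Let $F$ elect $c$ with probability $\max\{0,t-\dist_f(\lambda,c)/\alpha\}$, where $t$ makes these numbers sum to one. Some candidate has distance zero, so $t\le1$ and every possible winner has distance below $\alpha$. If the profile moves by $\eta$ in total variation, each distance moves by at most $\eta$. Then $t$ moves by at most $\eta/\alpha$, and each probability by at most $2\eta/\alpha$.

Apply~\eqref{eq:factor} with $\nu=\tau$. It shows that the density of $\lambda^r$ with respect to $\lambda$ is $1+Wv$. Here $\|v\|^2\le\delta/(1-\delta)$, and $W:L^2(\tau)\to L^2(\lambda)$ has kernel $p_{yx}/\tau_y-1$. By Lemma~\ref{lem:center}, the Hilbert--Schmidt norm of $W$ is at most $\Gamma$. So the densities lie in an ellipsoid of Gaussian width at most $\rho$.

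Sudakov's inequality~\cite{lt} states that an $\eta$-separated subset of a set of Gaussian width $\rho$ has at most $\exp(O(\rho^2/\eta^2))$ points. Take a maximal $(\alpha\xi/2)$-separated set of densities. Every reachable profile is within total variation distance $\alpha\xi/4$ of one of the corresponding profiles. A candidate who can reach probability $\xi$ thus has probability at least $\xi/2$ at one of them, and each accounts for at most $2/\xi$ candidates.
\end{proof}

Without LDP there is no such bound, even for a standard rule.

\begin{observation}\label{obs}
Consider approval voting with $m$ candidates, at the uniform profile over all $2^m$ ballots, and let $\delta\le1/2$. Under any $\alpha$-approximation, an attacker who sees the true types can elect any given candidate with probability at least $1-4\alpha/\delta$ at cost $\delta$.
\end{observation}

\begin{proof}
Delete a $2\delta$ fraction of the voters who do not approve $c$. The score of $c$ rises to at least $(1+\delta)/2$, and all other scores stay at $1/2$. Every rival is then at distance at least $\delta/4$ from winning. Apply Markov's inequality.
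\end{proof}

\subsection{Finitely Many Voters}\label{sec:finite}

With rankings or approval ballots there may be more types than voters, so the limit of many voters needs justification. Let $n$ voters draw their types $x_i$ independently from $\lambda$. The attacker sees all reports $y_1,\dots,y_n$ and uses them in any way to choose a set $S$ of at least $(1-\delta)n$ survivors. The authority draws the weights $w$ of Theorem~\ref{thm:cost}. It then samples a \emph{panel} of $K$ ballots from $S$, with replacement and with probabilities proportional to $w(x_i)$, and runs the rule on the panel.

\begin{theorem}\label{thm:finite}
Suppose $\rho'<1$ and $0<\alpha\le1/20$. If a set of panels has probability $p$ when nobody is deleted, then under any such attack it has probability at most
\[
\Psi_{\Lambda(\rho')/(2\alpha)}(p+\eta)+\eta,\qquad\eta=CK/\sqrt n,
\]
where $C$ depends only on $\epsilon$ and $\delta$.
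\end{theorem}

\begin{proof}
We may assume $K\le\sqrt n$. Implied constants depend only on $\epsilon$ and $\delta$. For a profile $\pi$, let $Q(\pi)$ be the law of $K$ independent draws from $\pi\star w$, averaged over $w$. Jensen's inequality gives $\pi(w)\ge e^{\pi(\Xi)}$, so
\begin{equation}\label{eq:moment}
\E\big[w(x)^2/\pi(w)^2\big]\le e^{32\alpha^2}\le2\qquad\text{for all }x .
\end{equation}
With~\eqref{eq:normalize}, this gives $\TV(Q(\pi),Q(\pi'))=O(K\cdot\TV(\pi,\pi'))$.

Put $\ell_y(x)=p_{yx}/\tau_y\in[e^{-\epsilon},e^\epsilon]$. Given the reports and $S$, the types are independent with laws $q_i=\lambda\star\ell_{y_i}$. Their average over $S$ is $\pi=\lambda\star H$, where $H=\frac1n\sum_{i\in S}\ell_{y_i}$.

We first compare the panel with $Q(\pi)$. Condition also on $w$, and let $\Sigma=|S|\pi(w)$ be the expected total weight of $S$. By Jensen's inequality, the probability of sampling distinct voters $i_1,\dots,i_K$ with ballots $b_1,\dots,b_K$ is at least
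\[
\frac{\prod_kq_{i_k}(b_k)w(b_k)}{(\Sigma+\sum_kw(b_k))^K}\ \ge\ \Big(1-\frac K\Sigma\sum_kw(b_k)\Big)\prod_k\frac{q_{i_k}(b_k)w(b_k)}\Sigma .
\]
The last product is the law of $K$ independent pairs whose ballots have law $\pi\star w$. Under it, a voter is repeated with probability at most $e^{2\epsilon}K^2/|S|$. The two laws are therefore at distance at most
\[
\frac{K^2}{|S|}\Big(e^{2\epsilon}+\frac{\pi(w^2)}{\pi(w)^2}\Big).
\]
Averaging over $w$ with~\eqref{eq:moment}, the panel is within $O(K^2/n)$ of $Q(\pi)$. The same argument with $q_i=\lambda$ shows that the unattacked panel is within $O(K^2/n)$ of $Q(\lambda)$.

Next we compare $\pi$ with a profile $\lambda^r$. In $L^2(\lambda)$, the convex set $\{h_r:0\le r\le1\}$ has support function $u\mapsto\sum_y\tau_y\langle u,\ell_y\rangle_+$. So its distance from $H$ is at most
\[
\Delta=\sup_{\|u\|\le1}\Big(\frac1n\sum_{i=1}^n\langle u,\ell_{y_i}\rangle_+-\sum_y\tau_y\langle u,\ell_y\rangle_+\Big).
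\]
Symmetrization and the contraction principle~\cite{lt} give, with independent random signs $\sigma_i$,
\[
\E\Delta\le2\,\E\Big\|\frac1n\sum_i\sigma_i\ell_{y_i}\Big\|\le\frac{2e^\epsilon}{\sqrt n}.
\]
Take $r$ with $\|h_r-H\|\le\Delta$. Since $\lambda(H)=|S|/n\ge1-\delta$, we can increase $r$ until its cost is at most $\delta$, while moving $h_r$ by at most $\Delta$ in $L^1(\lambda)$. By~\eqref{eq:normalize}, $\TV(\pi,\lambda^r)\le2\Delta/(1-\delta)$.

Thus the attacked panel is within $O(K/\sqrt n)$ of a mixture of laws $Q(\lambda^r)$ with $r$ of cost at most $\delta$. Apply Lemma~\ref{lem:hide}(ii) to each of them, where $\varphi$ is the probability that $K$ independent draws from a profile land in the given set.
\end{proof}

For approval voting, or any scoring rule with scores in $[0,1]$, Hoeffding's inequality shows that the winner of the unattacked panel has expected score within $2\alpha+O(\sqrt{\ln m/K})+\eta$ of the best score under $\lambda$. For fixed parameters and error tolerances, $n$ of order $\ln^2m$ therefore suffices.

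\section{Discussion}

The authority must know the mechanism in Theorem~\ref{thm:main}(a). Suppose the attacker in Observation~\ref{obs} may design the poll after the rule is fixed. It can ask about one candidate by binary randomized response and keep the voters who report approval. This attack has rate $(1+\theta)/2$, which is below the threshold when $\theta<1/2$. It creates a lead of $\theta/2$, and so lifts some candidate from probability at most $1/m$ to at least $1-4\alpha/\theta$. Thus the theorem does not follow merely from the fact that an attack changes each share by a factor of at most $e^\epsilon$.

For a particular mechanism, the proof of Theorem~\ref{thm:main}(a) allows $\Gamma^2$ to be replaced by $\max_x\chi_x^2(\nu)$, where $\nu$ is the report distribution of any profile. For randomized response on $d$ types, $\Gamma$ becomes $\sqrt{d-1}\,(e^\epsilon-1)/(e^\epsilon+d-1)$, which tends to zero as $d$ grows.

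Our lower bounds are worst-case statements. They use very many parties, and they concern rules that see only the surviving vote shares. They do not exclude better guarantees for a fixed number of candidates, or for an authority that treats the poll answers as binding input.

\section{Conclusion}

In large elections, an $\epsilon$-LDP poll allows every anonymous rule to be protected by a randomized approximation, uniformly in the profile and the number of candidates, exactly when the deletion rate is below $1-\tanh^2(\epsilon/2)$. Two questions remain open: the exact threshold when the attacker is charged by cost, and whether scoring rules can be protected beyond the threshold against attackers who target sets of candidates.

\end{document}
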